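# Stabilizability by a PI plus reset integrator controller: an exact condition and the role of the reset ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which minimal single-input single-output linear plants, with a known constant feedback delay, can be stabilized by a PI plus reset integrator (PI+RI) controller when its three constant parameters and its reset instants are designed. Stabilization is possible if and only if the plant has no zero at the origin. Any decay rate is then attained with a periodic resetting law and a reset ratio close enough to one. For delay-free plants without such a zero, a sufficient reset ratio depends only on the relative degree. For relative degree one, every ratio in $(0,1)$ allows any decay rate. For each relative degree, all ratios close enough to one allow finite-time stabilization, whatever the order, poles and zeros of the plant. From relative degree two onwards, small ratios fail for some plants under every resetting law.

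## 1. Introduction

A reset controller is a linear controller whose state, or part of it, is set to zero at certain instants. Since Clegg's integrator [1], the purpose of resetting has been to obtain more from a simple controller than linear feedback allows [2, 3]. The PI+CI controller follows this idea by resetting a fraction of the integral term of a PI controller, called the *reset ratio*. For first-order plants it can be tuned to give a finite-time step response [2].

Davó, Gouaisbaut, Baños, Tarbouriech and Seuret [4] allowed arbitrary resetting laws in this structure and named the result PI+RI. They rewrote the loop as a sampled-data system and derived sufficient LMI conditions for exponential stability in the presence of a delay. In one of their examples, resets stabilize an unstable base system, and the certified delay grows with the reset ratio. They left the design of the controller open. The first question in design is which plants the PI+RI can stabilize at all.

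Results on time-dependent resets mostly analyze a given loop [4, 5], and the tuning rules of [6] for first-order reset elements concern minimum-phase plants of relative degree one. Stabilization of arbitrary minimal plants is known for other structures, such as generalized hold functions [7]. Memoryless time-varying gains do not suffice without delay; see [8, 9] and Section 4.2. With delayed signals, the act-and-wait method [10] leads to fixed-time stabilization by state feedback or observers [11]. Recently, Zhang and Fridman [12] obtained prescribed-time stabilization of every minimal plant by output feedback with time-varying gains and artificial delays, and also treated known measurement delays. The PI+RI has fewer resources: two states, constant gains, no delay line of its own, and a reset value fixed at zero. To the best of our knowledge, the class of plants it stabilizes has not been determined.

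This work determines that class for minimal single-input single-output plants.

- For any known delay $h\ge0$, the plant can be stabilized if and only if it has no zero at the origin. Any decay rate can then be assigned, with a reset ratio close to one (Theorem 2).
- For $h=0$ and no zero at the origin, the ratio can be fixed from the relative degree alone, and convergence can be obtained in finite time. For relative degree one, which is the generic case, an arbitrarily small positive ratio already gives any decay rate. This last property fails for every higher relative degree (Theorem 1).

These are existence results, and the gains and the number of resets per period may be large. The main idea is to treat the reset instants as the control input of the sampled-data model of [4]. Without delay, a reset interval of a suitable length annihilates one direction of the state space, and the other instants can bring any state into that direction. Two classical arguments are also used: the persistence of controllability under perturbations [13], and the controllability of marginal linear systems with small inputs [14].

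Section 2 states the problem, Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

*Notation.* $\|\cdot\|$ denotes the Euclidean norm, the supremum norm of a continuous function, or an induced norm. The column formed by $x$ and $y$ is written $(x,y)$. A matrix is Schur if its spectral radius is less than one.

## 2. Problem statement

Consider a controllable and observable plant
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R. \tag{1}
$$
Its transfer function is $P(s)=bN(s)/D(s)$, where $b\neq0$ and $N,D$ are monic coprime polynomials of degrees $m$ and $n$. The relative degree is $r=n-m\ge1$. The plant has no zero at the origin if $N(0)\ne0$, or equivalently if $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ is invertible.

The PI+RI receives $e(t)=-y(t-h)$, with $h\geq 0$, and is given by
$$
\dot x_i=k_ie,\qquad \dot x_{ri}=k_ie,\qquad x_{ri}(t_j^+)=0,\qquad u=k_pe+(1-p)x_i+p\,x_{ri}. \tag{2}
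$$
Here $k_p,k_i\in\mathbb R$, and $p\in[0,1]$ is the reset ratio. A *resetting law* is any time- or state-dependent rule producing instants $0<t_1<t_2<\cdots$ without accumulation. The initial data are $x_i(0)$, $x_{ri}(0)$ and a continuous history of $x$ on $[-h,0]$.

**Definition 1.** A *word* is a finite sequence $w=(T_1,\dots,T_l)$ of positive reset intervals, with duration $|w|=\sum T_j$. A *periodic law* repeats one word indefinitely. The loop (1)–(2) has *decay rate* $\alpha>0$ if $\|(x,x_i,x_{ri})(t)\|e^{\alpha t}$ is bounded by a constant times the norm of the initial data. Under a periodic law, it is *deadbeat* if all solutions vanish after a common finite time.

A periodic law uses no measurements and has a positive minimum reset interval. It gives decay rate $\alpha$ if the transition operator over one period, started with $x_{ri}=0$, has norm at most $e^{-\alpha|w|}$ in some coordinates. If that operator is zero, the loop is deadbeat and has every decay rate.

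### 2.1. Sampled-data form of the delay-free loop

Let $h=0$, $N(0)\ne0$, $k_i\neq0$ and $x_{ri}(0)=0$, and set $t_0=0$. With $z=-x_i/k_i$, the reformulation of [4] reads
$$
\dot z=y,\qquad u=-k_p\dot z-k_i\big(z-p\,z(t_j)\big),\qquad t\in(t_j,t_{j+1}].
$$
The state $(x,z)$ gives a minimal realization of $P(s)/s$. For $\varepsilon>0$, $a\in\mathbb R$ and $c\ne0$, put
$$
t=\varepsilon\tau,\qquad k_p=\frac{a}{b\,\varepsilon^{r}},\qquad k_i=\frac{c}{b\,\varepsilon^{r+1}}. \tag{3}
$$
In controller canonical form, with $\partial$ and primes denoting $d/d\tau$, the loop becomes
$$
D_\varepsilon(\partial)\xi=-az'-cz+cp\,z(\tau_j),\qquad z=N_\varepsilon(\partial)\xi, \tag{4}
$$
where $D_\varepsilon(s)=\varepsilon^nsD(s/\varepsilon)$ and $N_\varepsilon(s)=\varepsilon^mN(s/\varepsilon)$.

With $\Xi=(\xi,\dots,\xi^{(n)})$, write (4) as $\Xi'=F\Xi+cp\,GH\Xi(\tau_j)$, where $z=H\Xi$ and $G$ is the last basis vector. The transition matrix over a reset interval of length $T$ is
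$$
M_\varepsilon(T)=I+\int_0^Te^{Fs}ds\,L,\qquad L=F+cp\,GH. \tag{5}
$$
For a word, set $M_\varepsilon(w)=M_\varepsilon(T_l)\cdots M_\varepsilon(T_1)$. The word is called *invertible* if this matrix is. Note that $L$ is the companion matrix of $D_\varepsilon(s)+(as+c(1-p))N_\varepsilon(s)$.

### 2.2. The model loop

The coefficients of (4) are polynomials in $\varepsilon$, and $D_0=s^{n+1}$, $N_0=s^m$. Split $\Xi=(\eta,X)\in\mathbb R^m\times\mathbb R^{r+1}$. At $\varepsilon=0$, the vector $X=(z,\dots,z^{(r)})$ obeys the *model loop*
$$
z^{(r+1)}+az'+cz=cp\,z(\tau_j), \tag{6}
$$
which depends on the plant only through $r$. If $\Phi(w)$ denotes its transition matrix, then
$$
M_0(w)=\begin{bmatrix}e^{J|w|}&\ast\\0&\Phi(w)\end{bmatrix} \tag{7}
$$
with $J$ nilpotent. Let $\Omega=\{(\eta,X):X\ne0\}$.

**Definition 2.** The model loop is *transitive* if, for all nonzero $X$ and $\hat X$, some invertible word satisfies $\Phi(w)X=\hat X$.

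## 3. Stabilizability analysis

### 3.1. Preliminaries

The first proposition holds for any $h\ge0$. It shows that fast resets imitate the system
$$
\dot x=Ax+B\big(g(t)e+d\big),\qquad \dot d=\kappa e, \tag{8}
$$
which has a time-varying gain $g$. The state of (8) consists of $d$ and the history of $x$ over the last $h$ time units.

**Proposition 1.** *Let $\kappa>0$ and $\Theta>h$. Let $\mathcal G$ be a compact set of continuous gains on $[0,\Theta]$, and let $K>\max_{g\in\mathcal G}\|g\|$. For $\lambda>0$, take*
$$
k_p=-K,\qquad k_i=\kappa+\lambda,\qquad p=\frac{\lambda}{\kappa+\lambda}.
$$
*Let $w(g,\lambda)$ be the word of duration $\Theta$ whose interior instants satisfy*
$$
\int_0^{t_j}\frac{\lambda\,dt}{2(g(t)+K)}=j.
$$
*Consider initial data of norm at most one for $x$ and $d=(1-p)x_i$, with $x_{ri}(0)=0$. Then $(x,d)$ is bounded on $[0,\Theta]$ independently of $\lambda$. As $\lambda\to\infty$, it differs on $[h,\Theta]$ by $o(1)$ from the solution of (8) having the same state at time $h$. Both estimates are uniform in $g\in\mathcal G$ and in the initial data.*

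*Proof.* With $q=p\,x_{ri}$, we have $u=-Ke+d+q$, $\dot d=\kappa e$ and $q(t)=\lambda\int_{t_j}^te$. Every reset interval has length at most $4K/\lambda$, so $|q(t)|\le4K\sup_{s\le t}|e(s)|$. Gronwall's inequality bounds $x$, $d$ and $\dot x$ on $[0,\Theta]$. Hence $e$ is Lipschitz on $[h,\Theta]$, uniformly in $\lambda$.

By the mean value theorem, each interval except the last has length $T=2(g(s)+K)/\lambda$ for some $s$ in it. If such an interval lies in $[h,\Theta]$, the integral of $q$ over it is
$$
\tfrac12\lambda T^2e(t_j)+O(\lambda T^3)=\int_{t_j}^{t_{j+1}}(g+K)e\,dt+o(T),
$$
by equicontinuity of $\mathcal G$. Incomplete intervals contribute $O(1/\lambda)$. Thus the primitive of $u-ge-d=q-(g+K)e$, taken from time $h$, tends to zero uniformly. Gronwall's inequality, applied to the integral equation for the difference of the two solutions, gives the result. ∎

In the next three propositions, $h=0$, $N(0)\neq0$, $c\ne0$ and $0<p<1$. The first shows that small changes of the reset instants move the state in all directions.

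**Proposition 2.** *Let either $\varepsilon>0$ and $\Xi\neq0$, or $\varepsilon=0$ and $\Xi\in\Omega$. There is an invertible word $w$ of duration one at which the derivative of $M_\varepsilon(w)\Xi$ with respect to the interior reset instants has rank $n+1$.*

*Proof.* Let $w_l$ consist of $l$ copies of the pair $(2\delta,\delta)$, with $\delta=1/(3l)$. Since $M_\varepsilon(T)=I+TL+O(T^2)$, the partial products converge uniformly to $e^{L\tau}$. In particular, $w_l$ is invertible for large $l$. Moving the reset inside one pair gives, by (5),
$$
\frac{d}{d\theta}\Big|_{\theta=0}M_\varepsilon(\delta-\theta)M_\varepsilon(2\delta+\theta)=\delta(F-L)L+O(\delta^2)=-\delta\,cp\,GHL+O(\delta^2).
$$

Suppose that the rank is deficient for infinitely many $l$. Choose unit rows annihilating the derivatives, divide by $\delta$, and pass to a subsequence along which the rows converge to some $\ell\ne0$. Then
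$$
\big(\ell e^{L(1-\tau)}G\big)\big(HLe^{L\tau}\Xi\big)=0,\qquad \tau\in[0,1].
$$
Both factors are analytic. The first is not identically zero, because $(L,G)$ is controllable.

The second is not identically zero either. If $\varepsilon>0$, then $(L,H)$ is observable by coprimeness, and $L$ is invertible because $c(1-p)N_\varepsilon(0)\ne0$. If $\varepsilon=0$, the factor is the derivative of a nonzero solution of $z^{(r+1)}+az'+c(1-p)z=0$, and such a solution is not constant. This is a contradiction. ∎

The next result extends transitivity from the model loop to the $m$ remaining coordinates.

**Proposition 3.** *Suppose that the model loop is transitive, and let $\mathcal K\subset\Omega$ be compact. For all small $\varepsilon\geq0$ and all $\Xi,\hat\Xi\in\mathcal K$, some word satisfies $M_\varepsilon(w)\Xi=\hat\Xi$. These words can be chosen with $|w|$ and $\|M_\varepsilon(w)\|$ uniformly bounded.*

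*Proof.* **1) The case $\varepsilon=0$.** We show that invertible words connect any two points of $\Omega$. For $m=0$ this is the hypothesis, so let $m\geq1$ and fix $X_*\ne0$.

By Proposition 2, invertible words of duration one take $(0,X_*)$ to every point of an open ball in $\Omega$. Append a fixed invertible word that sends the $X$-component of the centre to $-X_*$. The image of the ball is open and meets $\{X=-X_*\}$. Hence there are $\Theta>0$ and an open ball $\mathcal U\subset\mathbb R^m$ such that every $(-v,-X_*)$ with $v\in\mathcal U$ is reached from $(0,X_*)$ by an invertible word of duration $\Theta$. By (7), that word acts as
$$
(\eta,X_*)\mapsto-(E\eta+v,\,X_*),\qquad E=-e^{J\Theta}.
$$

All eigenvalues of $E$ equal $-1$. Translating $\eta$ by $(I-E)^{-1}v_0$, where $v_0$ is the centre of $\mathcal U$, we may assume that $\mathcal U$ is centred at zero. Let $\delta$ be its radius. The convex sets $\sum_{j<l}E^j\mathcal U$ increase with $l$. Their support functions $\delta\sum_{j<l}\|\ell E^j\|$ diverge for every row $\ell\ne0$, so their union is $\mathbb R^m$. The same holds for $E^{-1}$. Therefore the recursion $\eta\mapsto E\eta+v$ can steer any point to zero, and zero to any point. By pausing at zero, the total number of steps can be made even.

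Thus invertible words connect any two points of $\{X=X_*\}$. By transitivity and (7), every point of $\Omega$ can be steered into this set and reached from it.

**2) Perturbation.** Fix $\Xi,\hat\Xi\in\Omega$. Take the word $w_1$ given by Proposition 2 for $\varepsilon=0$, and an invertible word $w_2$ with $M_0(w_2)M_0(w_1)\Xi=\hat\Xi$. The left-hand side has a surjective derivative with respect to the instants of $w_1$. By the implicit function theorem, a small change of these instants solves the equation for all small $\varepsilon$ and all pairs near $(\Xi,\hat\Xi)$. A finite cover of $\mathcal K\times\mathcal K$ completes the proof. ∎

The words obtained so far depend on the initial state. The following proposition produces one word that works for all states.

**Proposition 4.** *Suppose that the model loop is transitive.*

*(i) If $\det\Phi(T)<0$ for some $T>0$, then for every small $\varepsilon>0$ some word satisfies $M_\varepsilon(w)=0$.*

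*(ii) If $\Phi(w_s)$ is Schur for some word $w_s$, then there is $\gamma>0$ such that for every small $\varepsilon>0$ some word satisfies $\|M_\varepsilon(w)\|\le e^{-\gamma|w|}$.*

*Proof.* **1) Steering from an arbitrary state.** Let $\mathcal K_\theta=\{\Xi:\|\Xi\|=1,\ \|X\|\ge\theta\}$. We first prove the following claim.

> For each small $\theta>0$ and all sufficiently small $\varepsilon>0$, there is a constant $\Lambda_\varepsilon$ with the following property. Any state can be mapped into the line spanned by any $v\in\mathcal K_\theta$ by a word whose duration and matrix norm are at most $\Lambda_\varepsilon$.

By transitivity, there is a word $w_+$ such that $\Phi(w_+)$ has the eigenvalue $2$. Choose $\varrho\in(1,2)$ different from the moduli of the eigenvalues of $M_0(w_+)$. Let $V_\varepsilon\neq\{0\}$ be the spectral subspace of $M_\varepsilon(w_+)$ for the eigenvalues of modulus greater than $\varrho$. It depends continuously on small $\varepsilon$. By (7), $M_0(w_+)$ is unipotent on $\{X=0\}$, so $V_0$ meets that subspace only at zero. Hence $\|X\|\ge2\theta\|\Xi\|$ on $V_\varepsilon$ when $\theta$ and $\varepsilon$ are small.

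Let $\varepsilon>0$ and $\Xi\neq0$. By Proposition 2, some word takes $\Xi$ to a state with a nonzero spectral projection on $V_\varepsilon$. Under repetition of $w_+$, the normalized state approaches $V_\varepsilon$, so it enters the open cone $\|X\|>\theta\|\Xi\|$. By compactness of the unit sphere, finitely many such words serve all $\Xi\ne0$. Proposition 3, applied to $\mathcal K_\theta$, now gives the claim.

**2) Proof of (i).** By (7), $\det M_\varepsilon(T)<0$ for small $\varepsilon$, whereas $M_\varepsilon(0)=I$. So there are $T_\varepsilon\in(0,T)$ and a unit vector $v_\varepsilon$ with $M_\varepsilon(T_\varepsilon)v_\varepsilon=0$. Every limit point of $v_\varepsilon$ as $\varepsilon\to0$ lies in the kernel of some $M_0(T_0)$, and therefore in $\Omega$, again by (7). Thus $v_\varepsilon\in\mathcal K_\theta$ for some fixed $\theta$ and all small $\varepsilon$.

Given a word with a nonzero matrix, append a word that steers a nonzero vector of its range into the line of $v_\varepsilon$, and then append $T_\varepsilon$. The rank decreases. After at most $n+1$ repetitions the matrix is zero.

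**3) Proof of (ii).** Choose $\mu<1$ greater than the spectral radius of $\Phi(w_s)$, and $R>1$ with $\mu R^n<1$. Let $W=M_\varepsilon(w_s)$. For small $\varepsilon$, the spectral radius of $W$ is less than $R$. By the argument used for $V_\varepsilon$, its spectral subspace for the eigenvalues of modulus less than $\mu$ contains a vector $v_\varepsilon\in\mathcal K_\theta$, with $\theta$ fixed. For fixed $\varepsilon$, we have $\|W^l\|=O(R^l)$ and $\|W^lv_\varepsilon\|=O(\mu^l)$.

Form a word $w$ with $n+1$ blocks. Block $j$ steers the current image of the $j$th basis vector into the line of $v_\varepsilon$, and then repeats $w_s$ exactly $l$ times. The norm of each basis vector is multiplied by $O(\mu^l)$ in its own block and by $O(R^l)$ in each other block. Therefore
$$
\|M_\varepsilon(w)\|=O\big((\mu R^n)^l\big),\qquad |w|\le(n+1)(l|w_s|+\Lambda_\varepsilon).
$$
For large $l$ this proves (ii) with $\gamma=-\log(\mu R^n)/(2(n+1)|w_s|)$, which does not depend on $\varepsilon$. ∎

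### 3.2. Main results

The first theorem concerns delay-free plants and a reset ratio fixed in advance.

**Theorem 1.** *Let $h=0$.*

*(a) Let the minimal plant (1) have relative degree one and no zero at the origin. For every $p\in(0,1)$ and every $\alpha>0$, some gains and some periodic law give decay rate $\alpha$. If $p\in(1/2,1)$, they can be chosen to make the loop deadbeat.*

*(b) For each $r\ge2$ there is $\overline p(r)<1$, depending only on $r$, with the following property. For every $p\in(\overline p(r),1)$ and every minimal plant of relative degree $r$ with no zero at the origin, some gains and some periodic law make the loop deadbeat.*

*(c) For each $r\ge2$ there is $\underline p(r)>0$ such that, for $P(s)=1/s^r$ and $0\le p<\underline p(r)$, no gains and no resetting law make all solutions converge to zero.*

*Proof.* For (a) and (b), it suffices to find model loops satisfying the hypotheses of Proposition 4. With the gains (3), part (i) gives a deadbeat loop. Part (ii) gives decay rate $\gamma/\varepsilon$ in the original time, and this tends to infinity as $\varepsilon\to0$. The proof has four steps: the first gives (a), the next two give (b), and the last gives (c).

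**1) The model loop for $r=1$.** Take $c=1$. For $a=0$,
$$
\Phi(T)=\begin{bmatrix}p+(1-p)\cos T&\sin T\\-(1-p)\sin T&\cos T\end{bmatrix}. \tag{9}
$$
The matrix $\Phi(\pi/2)$ has trace $p$ and determinant $1-p$, so it is invertible and Schur. Also $\det\Phi(\pi)=1-2p$, which is negative for $p>1/2$. Fix $a<0$ so small that these properties persist and $a^2<4(1-p)$. It remains to prove transitivity.

The matrix $L=\left[\begin{smallmatrix}0&1\\p-1&-a\end{smallmatrix}\right]$ of the model loop defines an unstable focus, and $\Phi(T/l)^l\to e^{LT}$ uniformly for bounded $T$. Let $T$ range over two periods of the focus and fix a large $l$. For any $X\ne0$, the curve $T\mapsto\Phi(T/l)^lX$ winds more than once around the origin. So any nonzero vector can be *rotated* onto any ray by a word whose matrix and inverse are bounded by a fixed constant.

Fix $\hat X\ne0$. Let $\mathcal S$ be the set of real $s$ such that an invertible word maps $\hat X$ to $e^s\hat X$. It is closed under addition, and it contains:

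- a positive number, obtained by following the focus closely for a long time and then rotating;
- a negative number, obtained by repeating the interval $\pi/2$ many times and then rotating;
- an interval, obtained by reaching an open set (Proposition 2 for the plant $1/s$) and then rotating one of its points onto the ray of $\hat X$.

Sums of elements of the interval cover a half-line. Adding multiples of an element of the opposite sign gives $\mathcal S=\mathbb R$. Together with the rotations, this proves transitivity.

**2) Transitivity for $r\ge2$.** Let $\varsigma=(-1)^{r+1}$. Applied to the plant $\varsigma/s^r$ with $\kappa=1$, the controller of Proposition 1 gives the model loop with
$$
a=-\varsigma K,\qquad c=\varsigma(1+\lambda),\qquad p=\frac{\lambda}{1+\lambda}. \tag{10}
$$
Here $d=-z$ and $e=-z'$, so the comparison system (8) is
$$
z^{(r+1)}=-\varsigma\big(g\,z'+z\big). \tag{11}
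$$

We first steer (11) from any $X\ne0$ to any $\hat X\ne0$. Call a solution *free* if $g=0$. Nonzero free solutions are analytic and nonconstant. We can therefore follow them forwards from $X$ and backwards from $\hat X$ to points where $z'\ne0$. Let $\zeta$ be a free solution with $\zeta(0)=1$, $\zeta'(0)=0$ and $\zeta''(0)=-1$.

Join the two pieces by a smooth function $z$ consisting of arcs on which $z'\ne0$, separated by one or two turning points. Near a maximum, let $z$ be a time translate of $R\zeta$, and near a minimum, a time translate of $-R\zeta$. For large $R$ the end values of each monotone arc are correctly ordered, so such a function exists. Set $g=-(\varsigma z^{(r+1)}+z)/z'$ on the monotone arcs and $g=0$ elsewhere. This gain is smooth and steers $X$ to $\hat X$.

A variation $\tilde g$ of the gain enters the linearized equation as the forcing $-\varsigma z'\tilde g$. On an interval where $z'\ne0$, this forcing can be any smooth compactly supported function, so it can produce any variation of the final state. Hence there is a family $g_\theta=g+\sum_{j=1}^{r+1}\theta_j\tilde g_j$ for which the final state is a diffeomorphic function of $\theta$ on a small closed ball. This map has Brouwer degree $\pm1$ at $\hat X$. The degree is unchanged by small changes of $X$ and $\hat X$ and by uniformly small continuous perturbations of the map.

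Cover the compact set of pairs with $1/2\le\|X\|,\|\hat X\|\le2$ by finitely many of the resulting neighbourhoods. Choose $K$ larger than the norms of all gains in the corresponding families. The matrix $\Phi(w(g_\theta,\lambda))$ is continuous in $\theta$, because a reset interval appears or disappears only with length zero, and $\Phi(0)=I$. By Proposition 1, it converges uniformly to the invertible transition matrix of (11) as $\lambda\to\infty$.

Thus, for all large $\lambda$, invertible words connect every pair in the compact set. Linearity and concatenation give transitivity.

**3) A negative determinant for $r\geq2$.** Keep $K$ fixed in (10). Let $S$ solve $S^{(r+1)}+aS'+cS=c$ on the whole real line, with zero initial data. In the matrices of the model loop,
$$
\Phi(T)=e^{FT}\Big(I+cp\int_0^Te^{-Fs}ds\,GH\Big).
$$
The second factor is a rank-one perturbation of the identity, so
$$
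\det\Phi(T)=e^{T\operatorname{tr}F}\big(1-pS(-T)\big).
$$
Put $\nu=(1+\lambda)^{1/(r+1)}$ and $Y_\lambda(\tau)=1-S(-\tau/\nu)$. Then
$$
Y_\lambda^{(r+1)}+K\nu^{-r}Y_\lambda'+Y_\lambda=0,
$$
with initial data $(1,0,\dots,0)$. As $\lambda\to\infty$, $Y_\lambda$ converges locally uniformly to the solution $Y$ of $Y^{(r+1)}=-Y$ with the same data.

There is $\tau_0>0$ with $Y(\tau_0)<0$. Otherwise $Y^{(r)}$ would eventually stay below a negative constant, which would force $Y\to-\infty$. Since $p\to1$, the number $1-pS(-\tau_0/\nu)=1-p+pY_\lambda(\tau_0)$ is negative for all large $\lambda$.

Steps 2 and 3 hold for every $\lambda$ above a bound that depends only on $r$. This proves (b).

**4) Failure for small ratios.** This step is an exponential dichotomy argument (cf. [15]). If $k_i=0$, then $x_i$ is constant. Otherwise the loop with $P=1/s^r$ and $x_{ri}(0)=0$ is (6) with $(a,c)=(k_p,k_i)$. After rescaling time, we may assume $a^2+c^2=1$. Let $f(s)=s^{r+1}+as+c$.

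Suppose that $\beta\ge0$ is such that $f$ has no root on the line $\operatorname{Re}s=\beta$ and at least one root to its right. Let $Q$ be the spectral projection of $F$ for the roots to the right, and define
$$
\Gamma(\tau)=\begin{cases}cHe^{F\tau}(I-Q)G,&\tau>0,\\-cHe^{F\tau}QG,&\tau<0,\end{cases}
\qquad
\|\Gamma\|_\beta=\int_{\mathbb R}e^{-\beta\tau}|\Gamma(\tau)|\,d\tau.
$$
Take $X(0)\ne0$ in the range of $Q$. Let $\sigma(s)\le s$ be the last reset instant before $s$, or $0$ if there is none. If the solution is bounded, variation of constants gives
$$
z(\tau)=p\int_0^\infty\Gamma(\tau-s)\,z(\sigma(s))\,ds.
$$
Because $\beta\ge0$ and $\sigma(s)\leq s$, it follows that
$$
\sup_{\tau\geq0} e^{-\beta\tau}|z(\tau)|\le p\,\|\Gamma\|_\beta\,\sup_{\tau\geq0} e^{-\beta\tau}|z(\tau)|.
$$
If $p\|\Gamma\|_\beta<1$, this forces $z\equiv0$, contradicting $X(0)\ne0$. The solution is then unbounded for every reset sequence.

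It remains to choose $\beta$ so that $\|\Gamma\|_\beta$ is bounded over all points of the circle with $c\neq0$. By compactness, it suffices to do so near each point of the whole circle. If $f$ has a root with positive real part at that point, one fixed $\beta>0$ works nearby, and $\|\Gamma\|_\beta$ is locally bounded.

Otherwise all roots lie on the imaginary axis, since their sum is zero. For $r\ge3$ the sum of their squares is also zero, so they all vanish, which is impossible on the circle. For $r=2$ one root is real, which leaves only $(a,c)=(1,0)$. Near that point the roots $s_j$ are simple and equal to
$$
-c+O(c^2),\qquad \pm\mathrm i+c/2+O(c^2).
$$
For small $c\ne0$, none is imaginary and at least one has positive real part. With $\beta=0$,
$$
\|\Gamma\|_0\le\sum_j\frac{|c|}{|f'(s_j)|\,|\operatorname{Re}s_j|}=3+o(1).
$$
This proves (c). ∎

The second theorem gives the exact condition for an arbitrary delay. Here the reset ratio is a design variable.

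**Theorem 2.** *For a minimal plant (1) and any given $h\ge0$, the following statements are equivalent.*

*(a) The plant has no zero at the origin.*

*(b) Some gains, some $p\in[0,1]$ and some resetting law make all solutions of (1)–(2) converge to zero.*

*(c) For every $\alpha>0$ there is $p_0<1$, depending on the plant, $h$ and $\alpha$, such that for every $p\in(p_0,1)$ some gains and some periodic law give decay rate $\alpha$.*

*Proof.* Clearly (c) implies (b). If $p=1$, then $(x,x_i,x_{ri})=(0,1,0)$ is an equilibrium. If $p<1$ and (a) fails, take $(\bar x,\bar u)\ne0$ with $A\bar x+B\bar u=0$ and $C\bar x=0$. Then $(\bar x,\bar u/(1-p),0)$ is an equilibrium. Resets affect neither equilibrium, so (b) implies (a).

For $h=0$, (a) implies (c) by Theorem 1. Let $h>0$ and assume (a). We construct a contracting gain for (8) in two steps, and realize it by resets in a third.

**1) Removing the plant state.** Let $\kappa=0$, so that $d$ is constant. We use act-and-wait stages [10] of length $2h$, with $g=0$ on $[0,h]$. By (a) and the Hautus test, the system $\dot x=Ax+Bd$, $\dot d=0$ is observable from $y$.

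If $(x(0),d)\ne0$, then $e$ is analytic and not identically zero on $[h,2h]$. It does not depend on the gain used there, and it has no zero on some closed interval $\mathcal I\subset(h,2h)$. Any continuous input $\tilde u$ supported in $\mathcal I$ is therefore produced by the gain $g=\tilde u/e$.

For $d=0$, a stage acts as a linear map $x(0)\mapsto x(2h)$. By controllability, it can be chosen to annihilate any prescribed nonzero vector. Hence $n$ stages annihilate $\mathbb R^n$, and a further wait of length $h$ clears the history.

Fix this gain, and let $U_\kappa$ be the corresponding transition operator of (8) for general $\kappa$. Then
$$
U_0(\phi,d)=d\,\psi,\qquad U_\kappa=U_0+O(\kappa), \tag{12}
$$
where $\phi$ is the initial history and $\psi=U_0(0,1)$ has $d$-component one.

**2) Removing the integrator state.** Start a stage from $\psi$ with $\kappa=0$. Let $e_0$ be its error on $[h,2h]$, and choose $\mathcal I$ as above. By (a), the plant extended by the integral of its output is controllable. So there is a continuous input $\tilde u$ supported in $\mathcal I$ whose zero-state response $\tilde x$ is supported in $\mathcal I$ and satisfies $\int C\tilde x\,dt=1$.

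For $\kappa>0$, use the gain $\tilde u/(\kappa e_0)$ on $\mathcal I$ and zero elsewhere on $[0,3h]$. Let $\tilde U_\kappa$ be the corresponding transition operator of (8).

By (12), $U_\kappa$ maps the unit ball to states $\delta\psi+O(\kappa)$ with $|\delta|\le1$. Starting from such a state, $e=\delta e_0+O(\kappa)$ on $[h,2h]$, and so $ge=\delta\tilde u/\kappa+O(1)$. The function $\hat x=x-\delta\tilde x/\kappa$ then satisfies
$$
\dot{\hat x}=A\hat x+B\big(d+O(1)\big),\qquad \dot d=-\delta C\tilde x(t-h)-\kappa C\hat x(t-h).
$$
By Gronwall's inequality, $\hat x$ and $d$ are bounded on $[0,3h]$ as $\kappa\to0$. Integrating the second equation gives $d(3h)=\delta-\delta+O(\kappa)=O(\kappa)$. Moreover, $x=\hat x=O(1)$ on $[2h,3h]$. Applying (12) once more yields
$$
\|U_\kappa\tilde U_\kappa U_\kappa\|=O(\kappa).
$$
The gain of this three-part block is continuous and vanishes at its endpoints. Its duration $\Theta_1=(4n+5)h$ does not depend on $\kappa$.

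**3) Realization by resets.** Fix $\kappa>0$ so that the norm of the block is at most $\frac12e^{-\alpha\Theta_1}$, and fix $K$ larger than the norm of its gain. Let $g$ consist of a wait of length $h$ followed by $l$ copies of the block, and put $\Theta=h+l\Theta_1$.

For the reset loop of Proposition 1, the state at time $h$ is bounded by a constant $\Lambda$ independent of $\lambda$ and $l$. Its transition operator over $[0,\Theta]$ therefore has norm at most
$$
\Lambda2^{-l}e^{-\alpha l\Theta_1}+o(1),\qquad\lambda\to\infty.
$$
Choose $l$ with $\Lambda2^{-l}<e^{-\alpha h}$. The norm is then below $e^{-\alpha\Theta}$ for all large $\lambda$, that is, for all $p=\lambda/(\kappa+\lambda)$ close enough to one. This proves (c). ∎

**Remark 1.** The controllers above retain integral action. Since $p<1$ and $N(0)\neq0$, any constant reference and constant input disturbance admit an equilibrium with $e=0$ and $x_{ri}=0$. The deviation from it obeys (1)–(2), so the tracking error converges at the stated rate, or in finite time.

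**Remark 2.** A deadbeat loop is impossible when $h>0$, so Theorem 2(c) cannot be strengthened in that way. We may assume $k_i\neq0$, since otherwise $x_i$ is constant. Consider a solution that eventually vanishes, and let $t_*\ge0$ be minimal such that $y=0$ on $[t_*,\infty)$.

On this interval $x$ follows the linear zero dynamics, so $x=0$ and $u=0$. The piecewise constant function $p(x_i-x_{ri})$ then equals the continuous function $k_pe+x_i$, so it is constant, and hence zero. Thus $k_p\dot x_i+k_ix_i=0$, which gives $x_i=0$ and $e=0$ after $t_*$. Therefore $y=0$ from $t_*-h$ onwards. This forces $t_*=0$ and $x(0)=0$.

## 4. Examples

### 4.1. An explicit deadbeat law

Take $P(s)=1/s$, $h=0$, $k_p=0$, $k_i=1$ and $p=1/2$. The base system is an undamped oscillator. By (9),
$$
\Phi(\pi)=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad
\Phi(\pi/2)=\begin{bmatrix}1/2&1\\-1/2&0\end{bmatrix},\qquad
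\Phi(\pi)\Phi(\pi/2)\Phi(\pi)=0.
$$
The word $(\pi,\pi/2,\pi)$ shows the mechanism of Proposition 4. The first interval annihilates one direction, the second turns the surviving direction into it, and the third annihilates it again.

### 4.2. A plant that is not strongly stabilizable

Let $h=0$ and
$$
A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad P(s)=\frac{s-2}{(s-1)(s-3)}.
$$
Three standard classes of controllers fail for this plant.

- A PI controller gives the characteristic polynomial $s^3+(k_p-4)s^2+(3-2k_p+k_i)s-2k_i$, whose coefficients are never all positive.
- No stable linear time-invariant controller of any order stabilizes it, because exactly one pole lies between the real zeros $2$ and $\infty$ [16].
- Under any locally bounded time-varying gain $u=g(t)y$, the positive quadrant is invariant, and $\dot x_2\ge2x_2$ in it.

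By Theorem 1(a), a PI+RI attains any decay rate with any reset ratio in $(0,1)$. With any ratio in $(1/2,1)$, it can be made deadbeat.

### 4.3. An unstable plant with a large delay

The plant in the second example of [4] has transfer function $(s+1)/(s(s-0.5))$. Stability is certified there numerically, for $k_p=k_i=1$ and a range of delays. The plant has no zero at the origin. By Theorem 2, for every delay and every decay rate there is a suitable PI+RI with a periodic law.

## 5. Conclusions

For minimal single-input single-output plants with a known delay, a zero at the origin is the only obstruction to stabilization by a PI+RI with designed reset instants. When it is absent, the decay rate can be assigned. Without delay, a sufficient reset ratio depends only on the relative degree, and arbitrarily small ratios serve all such plants exactly when that degree is one.

The proofs give no useful bounds on gains, transients or sensitivity to noise, and they do not provide designs with zero-crossing resets or a prescribed minimum reset interval. The exact critical ratios for $r\ge2$ remain open, as does the question of whether a ratio fixed in advance can serve arbitrarily large delays.
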